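# Balanced Multi-Task Learning from an Oracle-Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-gap balancing seeks one shared update that gives the worst-served task the largest possible fraction of the improvement it could obtain alone. We determine how many iterations a single shared model needs to come within a factor $\alpha$ of this max-min value. There are $K$ tasks of condition number $\kappa$, and each iteration returns all task losses and gradients at one parameter vector. For $\alpha<1/\kappa$, an isotropic curvature surrogate suffices and the cost is independent of $K$. For $\alpha>1/\kappa$, the cost on general strongly convex losses is $\Theta(K)$, the same order as training the tasks one after another. On quadratic losses, deterministic methods still need $\Theta(K)$ iterations, but randomized methods need $o(K)$ for every $\alpha<1$. We find the exact exponent. With $\rho_k=\tanh^2(k\operatorname{artanh}\kappa^{-1/2})$, the cost is $O(\log K)$ for $\alpha<\rho_3$ and $\widetilde\Theta(K^{1-1/(k-1)})$ for $\rho_k<\alpha<\rho_{k+1}$, $k\ge3$. The algorithm estimates every task's isolated improvement without training any isolated model. The matching lower bound covers all adaptive randomized algorithms.

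## 1 Introduction

Multi-task learning (MTL) trains one model for several objectives. Gradient-based MTL methods evaluate every task at the current shared parameters, combine the gradients, and move to new shared parameters [16, 19, 13]. Their guarantees usually concern Pareto stationarity [5, 7], which says little about whether the tasks are served evenly.

Liu et al. [12] give balance a quantitative meaning. They divide each task's improvement by the best improvement available to that task in isolation, and maximize the smallest ratio. However, the denominators belong to $K$ models that are never trained. Liu et al. therefore pass first to a quadratic model and then to an isotropic Hessian surrogate. They leave anisotropic surrogates and scalability in $K$ as open directions. Both directions depend on a more basic question: how much balance can a method obtain by observing a single shared model?

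In this paper, we answer that question for smooth strongly convex losses and for quadratic losses. In the first class, an isotropic surrogate guarantees essentially a $1/\kappa$ fraction of the best max-min value. No method does better with $o(K)$ iterations, even if it sees exact Hessians.

The quadratic class behaves differently. One might expect $K$ unrelated linear systems to require $K$ times the work of one. In fact, a random query can serve all tasks at once, at the price of interference among them. The optimal cost is a staircase,
$$O(\log K),\quad \widetilde\Theta(K^{1/2}),\quad \widetilde\Theta(K^{2/3}),\quad \widetilde\Theta(K^{3/4}),\ \dots,$$
whose steps occur at explicit values of $\alpha$.

The main work is the lower bound for this staircase. We construct two random Hessians with very different isolated improvements. The difference between their laws is expressed exactly by a product of independent Gaussian matrices. Under adaptive queries this product becomes a martingale, and its variance is small for any task on which the queries do not concentrate. Shared queries cannot concentrate on most tasks.

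## 2 Related Work

**Task Balancing.** Max-min relative improvement is the Kalai–Smorodinsky bargaining solution [9]. Han et al. [6] develop this connection for learning and prove finite-sample guarantees. Minimax regret [1] is the additive analogue, and Zhang et al. [20] handle its unknown baselines by running an auxiliary learner for each distribution. When the baselines are known, classical minimax methods apply [15, Section 2.3], and our Proposition 1 is a version of that argument. We are not aware of earlier bounds that determine the dependence on $K$ when all evaluations are shared.

**Estimating an Optimum without Finding It.** Kong and Valiant [10] estimate the best achievable regression loss from sublinearly many samples by combining moment estimates with polynomial approximation. We borrow this idea, together with random probing [8, 2]. Moment matching gives lower bounds in their setting [18, 10]. Those results concern independent noisy samples from one task, and the cost grows with the dimension. Here the observations are exact and adaptive, and the cost is dimension-free.

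**Matrix-Vector Lower Bounds.** Adaptive lower bounds for one matrix are known for eigenvectors [17], regression [3], and inverse traces [4]. We use low-rank signals in Gaussian noise as in [17], and Chebyshev moment matching as in [4]. For fixed $\kappa$ and $\alpha$, a single task of our problem takes only constantly many queries, so these bounds do not give any growth in $K$. Our deterministic bound uses a resisting oracle [14].

## 3 Method

### 3.1 Problem Setup

**Objective.** The tasks have losses $l_1,\dots,l_K:\mathbb R^m\to\mathbb R$. Task $i$ is $\mu_i$-strongly convex and $\kappa\mu_i$-smooth, where $\kappa>1$ and the scales $\mu_i$ are known. At the current parameters $\theta$, let $g_i=\nabla l_i(\theta)\ne0$ and define
$$\Delta_i(u)=l_i(\theta)-l_i(\theta-u),\qquad \beta_i=\max_u\Delta_i(u),\qquad \tau^*=\max_u\min_i\frac{\Delta_i(u)}{\beta_i}.\tag{1}$$
This is the objective of [12] with unrestricted steps. A step $u$ is **$\alpha$-balanced** if $\Delta_i(u)\ge\alpha\tau^*\beta_i$ for every $i$. Rescaling a loss does not affect this definition, so we take $\mu_i=1$.

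In the **quadratic case**,
$$\Delta_i(u)=g_i^\top u-\tfrac12u^\top H_iu,\qquad \beta_i=\tfrac12g_i^\top H_i^{-1}g_i,\qquad I\preceq H_i\preceq\kappa I.\tag{2}$$
This is the anisotropic model of [12], and it is exact for least squares.

**Shared Passes.** A *pass* at $u$ returns $\Delta_i(u)$ and $\nabla\Delta_i(u)$ for all $i$. In the quadratic case, once the $g_i$ are known, this amounts to observing $H_1u,\dots,H_Ku$. An algorithm may choose any points adaptively, keep its whole history, and perform unlimited computation.

The *pass complexity* is the least number of passes that suffices, in every dimension and on every instance, to return an $\alpha$-balanced step with probability at least $2/3$. Asymptotics are in $K$, and constants may depend on $\kappa$ and $\alpha$.

### 3.2 The Cost of Balance

**Theorem 1.** *If $0<\alpha<1/\kappa$, a deterministic algorithm needs only $O(1)$ passes. If $1/\kappa<\alpha<1$, the pass complexity is $\Theta(K)$ in both of the following settings:*

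1. *randomized algorithms on general losses;*
2. *deterministic algorithms on quadratic losses.*

*The lower bound in the first setting holds even if a pass returns derivatives of all orders wherever they exist.*

The remaining setting is the subject of our main result. Define
$$\vartheta=2\operatorname{artanh}\kappa^{-1/2},\qquad \rho_k=\tanh^2(k\vartheta/2).\tag{3}$$
Then $\cosh\vartheta=(\kappa+1)/(\kappa-1)$, $\rho_1=1/\kappa$, and $\rho_k$ increases to $1$.

**Theorem 2.** *Consider randomized algorithms on quadratic losses.*

1. *If $k\ge2$ and $\alpha<\rho_{k+1}$, then $O(K^{1-1/(k-1)}\log K)$ passes suffice.*
2. *If $k\ge3$ and $\alpha>\rho_k$, then $\Omega(K^{1-1/(k-1)}/\log^9K)$ passes are necessary.*

All the lower bounds hold on instances whose value $\tau^*$ is bounded below independently of $K$. They therefore do not come from tasks becoming incompatible as $K$ grows.

Table 1: Pass complexity for $\kappa=9$, where $\rho_k=\big(\frac{2^k-1}{2^k+1}\big)^2$.

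| Setting | $\alpha=0.1$ | $0.5$ | $0.7$ | $0.85$ | $0.9$ |
|---|---|---|---|---|---|
| General, randomized | $O(1)$ | $\Theta(K)$ | $\Theta(K)$ | $\Theta(K)$ | $\Theta(K)$ |
| Quadratic, deterministic | $O(1)$ | $\Theta(K)$ | $\Theta(K)$ | $\Theta(K)$ | $\Theta(K)$ |
| Quadratic, randomized | $O(1)$ | $O(\log K)$ | $\widetilde\Theta(K^{1/2})$ | $\widetilde\Theta(K^{2/3})$ | $\widetilde\Theta(K^{3/4})$ |

### 3.3 Balancing with Estimated Bounds

Given positive estimates $B_i$ of $\beta_i$, start from $u_0=0$ and iterate
$$u_{t+1}=\arg\max_v\min_i\frac{\Delta_i(u_t)+\nabla\Delta_i(u_t)^\top(v-u_t)-\frac\kappa2\|v-u_t\|^2}{B_i}.\tag{4}$$
Each iteration uses one pass.

**Proposition 1.** *If $\min_i(B_i/\beta_i)\ge\rho\max_i(B_i/\beta_i)$, then $u_t$ is $\rho\,(1-(1-1/\kappa)^t)$-balanced.*

Thus all dependence on $K$ comes from estimating the isolated bounds. The isotropic estimate $B_i=\|g_i\|^2$ gives $\rho=1/\kappa$, because $\|g_i\|^2/(2\kappa)\le\beta_i\le\|g_i\|^2/2$.

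### 3.4 Estimating All Bounds Together

**Polynomial Surrogate.** Let $T_{k+1}$ be the Chebyshev polynomial of degree $k+1$. Define $p(s)=\sum_{r=0}^kp_rs^r$ by
$$s\,p(s)=\frac{T_{k+1}(\cosh\vartheta)-T_{k+1}\big(\frac{\kappa+1-2s}{\kappa-1}\big)}{T_{k+1}(\cosh\vartheta)+1}.$$
The right side vanishes at $s=0$ and lies in $[\rho_{k+1},1]$ for $s\in[1,\kappa]$. Hence
$$\rho_{k+1}\beta_i\le\tfrac12\sum_{r=0}^kp_r\psi_{i,r}\le\beta_i,\qquad \psi_{i,r}:=g_i^\top H_i^rg_i.\tag{5}$$

**Shared Products.** Suppose each task needs its own product $H_iv_i$. If $q$ is standard Gaussian in $\operatorname{span}\{v_1,\dots,v_K\}$, then $(q^\top v_i)H_iq$ is unbiased for $H_iv_i$, simultaneously for all $i$. Averaging $n$ such queries inflates the mean squared norm by about $K/n$. The last two powers of $H_i$ avoid this inflation, since $(g^\top Hs)(v^\top Hs)$ is unbiased for $g^\top H^2v$ when $s\sim N(0,I)$.

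**Algorithm 1** Balancing by shared moment estimation

**Require:** order $k\ge2$, number of probes $n$

1. Obtain all $g_i$ with one pass. Set $v_i^{(0)}=g_i$ and $\hat\psi_{i,0}=\|g_i\|^2$.
2. For $l=1,\dots,k-2$, query independent standard Gaussians $q_1,\dots,q_n$ in $\operatorname{span}_i\{v_i^{(l-1)}\}$, and set
$$v_i^{(l)}=\frac1n\sum_a\big(q_a^\top v_i^{(l-1)}\big)H_iq_a.$$
3. Query independent $s_1,\dots,s_n\sim N(0,I_m)$. For $2\le r\le k$, set
$$\hat\psi_{i,1}=\frac1n\sum_a(g_i^\top H_is_a)(g_i^\top s_a),\qquad \hat\psi_{i,r}=\frac1n\sum_a(g_i^\top H_is_a)\big(v_i^{(r-2)\top}H_is_a\big).$$
4. Repeat steps 2–3 independently $O(\log K)$ times and replace each estimate by its median.
5. Set $B_i=\frac12\sum_rp_r\hat\psi_{i,r}$ and **return** the result of $O(1)$ iterations of Eq. (4). Return $0$ if some $B_i\le0$.

**Proposition 2.** *For $1\le r\le k$, the estimate in step 3 is unbiased for $\psi_{i,r}$, and*
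$$\operatorname{Var}\hat\psi_{i,r}\le\frac{2k\kappa^{2k}\|g_i\|^4}{n}\Big(1+\frac{K+1}{n}\Big)^{k-2}.\tag{6}$$

The variance is small once $n^{k-1}$ is a large multiple of $K^{k-2}$. This gives the exponent in Theorem 2. Appendix A completes the upper bounds.

## 4 Lower Bounds

### 4.1 From Balance to Outlier Detection

Fix orthonormal vectors $g_1,\dots,g_K$. Let $f_i(0)=0$ and $\nabla f_i(0)=g_i$, with $-f_i$ being $1$-strongly convex and $\kappa$-smooth. Write $b_i=\max f_i$. Add one coordinate on which all tasks agree:
$$\Delta_i(s,u)=\eta s-\tfrac12s^2+f_i(u).\tag{7}$$
Call task $i$ a *$\rho$-outlier* if $b_j\le\rho b_i$ for all $j\ne i$.

**Proposition 3.** *For $0<\rho<\alpha$, there are constants $\eta,C_0>0$ and a map from steps to lists of at most $C_0$ tasks with the following property. If $i$ is a $\rho$-outlier in Eq. (7), then $\tau^*=\Omega(1)$ and the list of every $\alpha$-balanced step contains $i$. The constants depend only on $\kappa,\alpha,\rho$, and the map does not depend on the functions $f_j$.*

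Appendix B proves this proposition and deduces the lower bounds of Theorem 1.

### 4.2 A Hidden Signed Cycle

Fix $k\ge3$. Let $A$ be one half of the adjacency matrix of the path on $k-1$ vertices. For $\varphi\in[-\pi/4,\pi/4]$, set
$$w_\varphi=\frac{\cos\varphi\,e_1+\sin\varphi\,e_{k-1}}{\sqrt2},\qquad J_\varphi=\begin{pmatrix}0&w_\varphi^\top\\w_\varphi&A\end{pmatrix}.$$
Then $J_{\pi/4}$ is one half of the adjacency matrix of a $k$-cycle, and $J_{-\pi/4}$ is the same cycle with one edge negated. Both have norm at most $1$.

Index the first row by $0$. The corresponding resolvent on the integer line has entries $e^{-\vartheta|j|}/\sinh\vartheta$ at distance $|j|$. Summing over periodic or antiperiodic images gives
$$\big[(\cosh\vartheta\,I-J_{\pm\pi/4})^{-1}\big]_{00}=\sum_{j\in\mathbb Z}\frac{(\pm1)^je^{-k\vartheta|j|}}{\sinh\vartheta}=\frac{\coth(k\vartheta/2)^{\pm1}}{\sinh\vartheta}.\tag{8}$$
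The ratio of the smaller value to the larger one is exactly $\rho_k$.

We hide this cycle in noise. A *GOE matrix* is a symmetric $m\times m$ matrix with independent centered Gaussian entries on and above the diagonal, of variance $2/m$ on the diagonal and $1/m$ off it. Let $G_1,\dots,G_k$ be GOE matrices, and let $Z\in\mathbb R^{m\times(k-1)}$ have $N(0,1/m)$ entries, all independent. For a known unit vector $g$ and a constant $\delta>0$, put
$$X=[g,Z],\qquad M_\varphi=XJ_\varphi X^\top,\qquad Y_\varphi=M_\varphi+\delta\sum_{l=1}^kG_l.\tag{9}$$

**Proposition 4.** *Write $\dot w=\partial_\varphi w_\varphi$ and $x_\varphi=(\dot w^\top A^{k-2}w_\varphi)\,g+ZA^{k-1}\dot w$. For every Borel set $\mathcal E$ of symmetric matrices,*
$$\mathbb P(Y_{\pi/4}\in\mathcal E)-\mathbb P(Y_{-\pi/4}\in\mathcal E)=\frac m{\delta^k}\int_{-\pi/4}^{\pi/4}\mathbb E\big[g^\top G_1\cdots G_kx_\varphi\;\mathbf 1\{Y_\varphi\in\mathcal E\}\big]\,d\varphi.\tag{10}$$

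The factors $G_l$ are independent of the hidden cycle. We may therefore condition on $Z$ when bounding the right side, which avoids analyzing the full posterior of the cycle.

### 4.3 Diffuse Queries

Let $L(N)$ denote the strictly lower triangular part of a matrix $N$. A sequence of orthonormal queries $Q=[q_1,\dots,q_t]$ is **$\gamma$-diffuse** for $(g,Y)$ if
$$\|Q^\top g\|\le\gamma,\qquad \|L(Q^\top YQ)\|\le\gamma.\tag{11}$$
Matrix norms are operator norms unless marked otherwise. Diffuseness passes to prefixes. It can also be checked *before* $q_t$ is submitted, because it involves only the earlier responses $Yq_s$, $s<t$.

**Proposition 5.** *There are $C,\gamma_0>0$, depending only on $k$ and $\delta$, with the following property. Suppose $\gamma\le\gamma_0$ and $\log m\le n\le\gamma^4m$. Consider a randomized test that makes at most $n$ adaptive orthonormal queries to $Y$ and always keeps them $\gamma$-diffuse. Its acceptance probabilities on $Y_{\pi/4}$ and $Y_{-\pi/4}$ differ by at most*
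$$C\sqrt m\,\gamma^k(\log m)^{k-1}+C/m.\tag{12}$$

**Proposition 6.** *Let $m\ge K\ge n\ge1$. Let $Y^{(1)},\dots,Y^{(K)}$ be independent copies of $Y_{-\pi/4}$ built from orthonormal vectors $g_1,\dots,g_K$. With probability $1-o(1)$, every $Q\in\mathbb R^{m\times n}$ with orthonormal columns is $\gamma$-diffuse for all but $O(n\gamma^{-2}\log^3K)$ of the tasks.*

Up to logarithms, these propositions allow $\gamma^2=n/K$ and $m=K^2/n$. The squared bound in Eq. (12) is then $n^{k-1}/K^{k-2}$, the reciprocal of the variance in Eq. (6). Appendix E gives the details.

## 5 Conclusion

We determined, up to logarithmic factors and away from the thresholds, how the cost of optimality-gap balancing grows with the number of tasks. Isotropic curvature is optimal in the worst case among methods that use $o(K)$ shared passes on general strongly convex losses. On quadratic losses, randomization makes anisotropic curvature usable at sublinear cost, and Algorithm 1 attains the optimal exponent.

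**Limitations and Future Directions.** The bounds count shared parameter vectors, such as training iterations or broadcast rounds. They do not count arithmetic operations, and they do not apply to methods that evaluate a private model for every task in each round. We assume exact gradients and known curvature ranges, and we have not optimized the dependence of the constants on $\kappa$ and $\alpha$. The logarithmic factors and the threshold values $\alpha=\rho_k$ remain open. The results are worst-case, and Algorithm 1 has not been tested on neural networks.

# Appendix

The proofs appear in the following order.

- Section A proves the upper bounds.
- Section B proves the outlier reduction and the linear lower bounds.
- Section C proves the identity in Proposition 4.
- Section D bounds the power of diffuse queries.
- Section E completes the lower bound in Theorem 2.

## A Proof of the Upper Bounds

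*Proof of Proposition 1.* Let $F(u)=\min_i\Delta_i(u)/B_i$, with maximizer $u^*$. By smoothness, the numerator in Eq. (4) is at most $\Delta_i(v)$. At $v=u_t+(u^*-u_t)/\kappa$, this numerator equals
$$\Delta_i(u_t)+\frac1\kappa\Big[\nabla\Delta_i(u_t)^\top(u^*-u_t)-\tfrac12\|u^*-u_t\|^2\Big].$$
By strong concavity, it is at least $(1-1/\kappa)\Delta_i(u_t)+\Delta_i(u^*)/\kappa$. Thus
$$F(u_{t+1})\ge(1-1/\kappa)F(u_t)+F(u^*)/\kappa.$$
Since $F(0)=0$, we get $F(u_t)\ge(1-(1-1/\kappa)^t)F(u^*)$. The claim follows from $F(u^*)\ge\tau^*/\max_i(B_i/\beta_i)$ and $\Delta_j(u_t)/\beta_j\ge F(u_t)\min_i(B_i/\beta_i)$. □

*Proof of Proposition 2.* Drop the index $i$, and rescale so that $\|g\|=1$ and $\|H\|\le1$. Let $q$ be standard Gaussian in a subspace of dimension $d$ containing $v$. For any $h$,
$$\mathbb E\,qq^\top v=v,\qquad \mathbb E\|qq^\top v-v\|^2=(d+1)\|v\|^2,\qquad \operatorname{Var}\big[(h^\top q)(q^\top v)\big]\le2\|h\|^2\|v\|^2.$$
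Condition on all tasks' vectors from the previous stage. The first two identities give $\mathbb E\|v^{(l)}\|^2\le R^l$, where $R=1+(K+1)/n$.

For $r\ge2$, the sequence
$$g^\top H^rv^{(0)},\quad g^\top H^{r-1}v^{(1)},\quad\dots,\quad g^\top H^2v^{(r-2)},\quad\hat\psi_r$$
is a martingale starting at $\psi_r$. By the variance inequality above, each of its $r-1$ increments has second moment at most $2R^{r-2}/n$. For $r=1$, the estimate is unbiased with variance at most $2/n$. Undoing the rescaling proves Eq. (6). □

**Upper bound in Theorem 2.** Fix $\varepsilon>0$, and take $n$ to be a sufficiently large constant multiple of $K^{1-1/(k-1)}$. By Eq. (6) and Chebyshev's inequality, each estimate has error at most $\varepsilon\|g_i\|^2$ with probability at least $3/4$. After taking medians, all $kK$ estimates have this accuracy with probability at least $2/3$.

Since $\beta_i\ge\|g_i\|^2/(2\kappa)$, Eq. (5) then gives $\rho_{k+1}-O(\varepsilon)\le B_i/\beta_i\le1+O(\varepsilon)$. For small $\varepsilon$, Proposition 1 yields an $\alpha$-balanced step after $O(1)$ further passes. □

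**Upper bounds in Theorem 1.** For $\alpha<1/\kappa$, apply Proposition 1 with $B_i=\|g_i\|^2$. For any $\alpha<1$, first apply it to each task alone. This estimates every $\beta_i$ within a factor $1-\varepsilon$ using $O(K)$ passes in total. Then apply it to all tasks with these estimates. Both algorithms are deterministic. □

## B Outlier Reduction and Linear Lower Bounds

*Proof of Proposition 3.* For every $j$,
$$g_j^\top u-\tfrac\kappa2\|u\|^2\le f_j(u)\le g_j^\top u-\tfrac12\|u\|^2.$$
Hence $b_j\in[1/(2\kappa),1/2]$. Also $\beta_j=b_j+\eta^2/2$.

The step $(\eta,\eta^2g_i/\rho)$ gives $\Delta_j\ge\eta^2/2-O(\eta^4)$ for $j\ne i$, and $\Delta_i\ge\eta^2/\rho-O(\eta^4)$. Therefore
$$\tau^*\ge(1-O(\eta^2))\frac{\eta^2}{2\rho b_i}.$$
Put $c=(\alpha/\rho-1)/2>0$, and fix $\eta$ small. Then $\tau^*=\Omega(1)$, and every $\alpha$-balanced step has $\Delta_i(s,u)\ge(1+c)\eta^2/2$.

On the other hand, $\Delta_i(s,u)\le\eta^2/2+g_i^\top u-\|u\|^2/2$. It follows that $u\ne0$ and
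$$g_i^\top u\ge\tfrac12\big(c\eta^2+\|u\|^2\big)\ge\sqrt c\,\eta\|u\|.$$
List the indices $j$ with $g_j^\top u\ge\sqrt c\,\eta\|u\|>0$. By orthonormality, there are at most $C_0=1/(c\eta^2)$ of them. □

For the next two arguments, fix $\rho\in(1/\kappa,\alpha)$.

**Deterministic algorithms on quadratics.** Run an $n$-pass algorithm with $f_j(u)=g_j^\top u-\frac\kappa2\|u\|^2$ for every $j$. Let $P$ project onto the span of the $u$-components of its queries. Since $\sum_j\|Pg_j\|^2\le n$, some task $i$ outside the output list has $\|Pg_i\|^2\le n/(K-C_0)$.

Replace that task's Hessian by $\kappa P+(I-P)$. No response changes, so neither does the output. Now $b_i\ge\frac12(1-\|Pg_i\|^2)$, while $b_j=1/(2\kappa)$ for $j\ne i$. If $n/K$ is below a small constant, then $i$ is a $\rho$-outlier missing from the list. Hence $n=\Omega(K)$. □

**Randomized algorithms on general losses.** Choose $1<\lambda_0<\lambda_1<\kappa$ with $\lambda_0/\lambda_1<\rho$. Begin with $f_j(u)=g_j^\top u-\frac{\lambda_1}2\|u\|^2$ for all $j$. For a uniformly random task $i$, add $(\lambda_1-\lambda_0)\chi(u)h(u)$ to $f_i$, where
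$$h(u)=\tfrac12(g_i^\top u-\omega)_+^2,\qquad \chi(u)=\chi_0(\nu^{-1}\log\|u\|).$$
Here $\omega>0$ and $\nu\ge1$ are constants. The function $\chi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$.

We have $h\le\|u\|^2/2$ and $\|\nabla h\|\le\|u\|$, and $0\preceq\nabla^2h\preceq I$ almost everywhere. Moreover,
$$\|\nabla\chi\|=O\Big(\frac1{\nu\|u\|}\Big),\qquad \|\nabla^2\chi\|=O\Big(\frac1{\nu\|u\|^2}\Big).$$
Thus $\chi h$ has a Lipschitz gradient, and $\nabla^2(\chi h)=\chi\nabla^2h+O(1/\nu)$ almost everywhere. For a large constant $\nu$, the modified $-f_i$ is $1$-strongly convex and $\kappa$-smooth.

Evaluating at $g_i/\lambda_0$ gives $b_i\ge1/(2\lambda_0)-O(\omega)$, while $b_j=1/(2\lambda_1)$ for $j\ne i$. For small $\omega$, task $i$ is a $\rho$-outlier.

The modification vanishes near $u$ unless $\|u\|\le e^\nu$ and $g_i^\top u\ge\omega$. For a given $u$, this can hold for at most $e^{2\nu}/\omega^2$ indices. Couple the run with the run on the unmodified instance, which is independent of $i$. The list then contains $i$ with probability at most $(ne^{2\nu}/\omega^2+C_0)/K$. Hence $n=\Omega(K)$, whatever local derivatives a pass returns. □

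## C Proof of the Interpolation Identity

*Proof of Proposition 4.* Write $w=w_\varphi$. The path is symmetric and its endpoints are at distance $k-2$. Therefore $w^\top A^jw$ does not depend on $\varphi$ for $0\le j\le k-3$, and $\dot w^\top A^jw=0$ for these $j$. For purely imaginary $\zeta$, it follows that
$$\dot w^\top(I-\zeta A)^{-1}w=\zeta^{k-2}\Big[\dot w^\top A^{k-2}w+\zeta\,\dot w^\top A^{k-1}(I-\zeta A)^{-1}w\Big].\tag{13}$$

Fix a real symmetric matrix $T$, and define
$$\phi(\varphi)=\mathbb E\,e^{\mathrm i\operatorname{tr}(TY_\varphi)},\qquad \langle U\rangle=\mathbb E\big[Ue^{\mathrm i\operatorname{tr}(TY_\varphi)}\big]/\phi(\varphi).$$
The formula below shows that $\phi$ never vanishes. By rotational invariance, we may work in an eigenbasis of $T$. Put $D=2\mathrm iT/m=\operatorname{diag}(\zeta_r)$. Let $g[r]$ be the coordinates of $g$, and let $z_r$ be the rows of $Z$. Then
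$$\mathrm i\operatorname{tr}(TM_\varphi)=\sum_r\Big(m\zeta_rg[r]\,w^\top z_r+\frac m2\zeta_r\,z_r^\top Az_r\Big).$$
Integrating over the independent vectors $z_r\sim N(0,I/m)$ gives
$$\phi(\varphi)=c(T)\exp\Big(\frac m2\sum_r\zeta_r^2g[r]^2\,w^\top(I-\zeta_rA)^{-1}w\Big),\qquad \langle z_r\rangle=\zeta_rg[r](I-\zeta_rA)^{-1}w,$$
where $c(T)\ne0$ does not depend on $\varphi$. Differentiating and applying Eq. (13), we obtain
$$\phi'(\varphi)/\phi(\varphi)=m\,g^\top D^k\langle x_\varphi\rangle.$$

Gaussian integration by parts gives $\langle G_l\rangle=\delta D$. The weight $e^{\mathrm i\operatorname{tr}(TY_\varphi)}$ factors over the independent variables $G_1,\dots,G_k,Z$. Hence
$$\langle g^\top G_1\cdots G_kx_\varphi\rangle=\delta^kg^\top D^k\langle x_\varphi\rangle,$$
and so
$$\phi'(\varphi)=m\delta^{-k}\,\mathbb E\big[g^\top G_1\cdots G_kx_\varphi\,e^{\mathrm i\operatorname{tr}(TY_\varphi)}\big].$$
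Integrate over $\varphi$. The two sides of Eq. (10) are finite signed measures in $\mathcal E$ with the same Fourier transform, so they are equal. □

## D The Power of Diffuse Queries

### D.1 Preliminaries

We use three standard facts.

**Adaptive conditioning.** Suppose a Gaussian vector is observed through affine maps, each chosen using the earlier observations. Its conditional law is the same as if the realized maps had been fixed in advance. This follows by conditioning one observation at a time.

**Gaussian martingales.** Suppose a martingale $S$ starts at zero and has conditionally centered Gaussian increments, with total conditional variance $V$. Then $\mathbb P(|S|\ge s,\ V\le v)\le2e^{-s^2/(2v)}$. We combine this with $1/4$-nets of the unit sphere of $\mathbb R^d$, which have at most $9^d$ points.

**Triangular truncation [11].** For an $n\times n$ block matrix, taking the lower triangular part, strict or not, increases the norm by a factor of at most $\Lambda=1+\lceil\log_2n\rceil$. Indeed, dyadic splitting writes that part as a sum of at most $\Lambda$ direct sums of submatrices.

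We need a multilinear form of the last fact.

**Lemma 1.** *Let $E_1,\dots,E_n$ be mutually orthogonal projections summing to $I$, and let $P_t=\sum_{s\le t}E_s$. Define*
$$\Phi(N_1,\dots,N_r)=\sum_tE_tN_1P_tN_2\cdots P_tN_r,$$
*and define $\Phi'$ in the same way with every $P_t$ replaced by $P_{t-1}$. Both have norm at most $C_r\Lambda^{r-1}\prod_j\|N_j\|$.*

*Proof.* The case $r=1$ is immediate. For $r\ge2$, let $\Psi_t=N_1P_tN_2\cdots P_tN_r$, so that $\Psi_0=0$. Changing one projection at a time gives
$$\Psi_s-\Psi_{s-1}=\sum_{j=1}^{r-1}(N_1P_{s-1}\cdots P_{s-1}N_j)\,E_s\,(N_{j+1}P_s\cdots P_sN_r).$$
Summing over $s\le t$ yields $\Psi_t=\sum_jU_jP_tU_j'$, where
$$U_j=\Phi'(N_j^\top,\dots,N_1^\top)^\top,\qquad U_j'=\Phi(N_{j+1},\dots,N_r).$$
Thus $\Phi=\sum_j\big(\sum_tE_tU_jP_t\big)U_j'$. The same formula holds for $\Phi'$ with $P_{t-1}$ in place of $P_t$. The inner sum is a triangular truncation of $U_j$, so the claim follows by induction. □

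The lemma also applies when $N_r$ is a column vector, since $N_r$ factors out on the right.

### D.2 Proof of Proposition 5

By averaging over its randomness, assume the test is deterministic. Fix $\varphi$, run the test on $Y=Y_\varphi$, and write $w,x,M$ for $w_\varphi,x_\varphi,M_\varphi$. If the test stops early, set its remaining queries to zero. Let $Q=[q_1,\dots,q_n]$.

Constants below depend only on $k$ and $\delta$. Call an event *likely* if it fails with probability at most $Cm^{-10}$. Since $n\ge\log m$, failure probability $Ce^{-10n}$ suffices. We repeatedly use $\sqrt{n/m}\le\gamma^2$.

**Step 1: The queries have little overlap with the hidden cycle.** We show that $\|Q^\top Z\|_F\le\gamma$ is likely.

Write $Y=M+\sigma G$, where $\sigma=\delta\sqrt k$ and $G$ is GOE. Put $a_t=Z^\top q_t$ and $d_t=(g^\top q_t)w+Aa_t$. Then
$$Yq_s=(w^\top a_s)g+Zd_s+\sigma Gq_s.$$
Reveal $a_s$ and then $Yq_s$, for each $s<t$ in turn. These are adaptive affine observations of $(Z,G)$.

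Suppose $q_t\ne0$, and use an orthonormal basis extending $q_1,\dots,q_t$. The variables $a_t$ and $(q_t^\top Gq_s)_{s<t}$ enter the observations only through
$$d_s^\top a_t+\sigma q_t^\top Gq_s=\Gamma_{ts}:=q_t^\top Yq_s-(g^\top q_t)(w^\top a_s),\qquad s<t.$$
No other unknown coordinate enters these equations. They form a Gaussian regression with prior $N(0,I/m)$ and noise variance $\sigma^2/m$. Consequently,
$$a_t=\Big(\sigma^2I+\sum_{s<t}d_sd_s^\top\Big)^{-1}\sum_{s<t}\Gamma_{ts}d_s+\epsilon_t,\tag{14}$$
where $\epsilon_t$ is conditionally centered Gaussian with covariance at most $I/m$. If $q_t=0$, Eq. (14) holds with $\epsilon_t=0$.

By a chi-squared tail bound, $\sum_t\|\epsilon_t\|^2\le Cn/m\le C\gamma^4$ is likely. On this event we use induction on $t$. Suppose $\sum_{s<t}\|a_s\|^2\le\gamma^2$. Then $\sum_{s<t}\|d_s\|^2\le4\gamma^2$. By Eq. (11), the first $t$ rows of the strictly lower triangular matrix $\Gamma$ have norm at most $\gamma+\gamma^2\le2\gamma$. Equation (14) now gives
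$$\Big(\sum_{s\le t}\|a_s\|^2\Big)^{1/2}\le4\sigma^{-2}\gamma^2+C\gamma^2\le\gamma,$$
provided $\gamma_0$ is small. This completes the induction.

Since $\|Z\|\le C$ is also likely, the following bounds are likely:
$$\|x\|\le C,\qquad\|Q^\top x\|\le C\gamma,\qquad\|Q^\top MQ\|_F\le C\gamma^2.\tag{15}$$

**Step 2: A martingale.** We now use a different filtration. Let $\mathcal F_t$ be generated by $Z$ and all $G_lq_s$ with $l\le k$ and $s\le t$. The query $q_t$ is $\mathcal F_{t-1}$-measurable, and the decision of the test is $\mathcal F_n$-measurable.

Put $\Pi_t=I-\sum_{s\le t}q_sq_s^\top$. Given $\mathcal F_t$, the matrices $G_l$ are independent, with means
$$\bar G_l(t)=G_l-\Pi_tG_l\Pi_t=\sum_{s\le t}\big(q_s\xi_{l,s}^\top+\xi_{l,s}q_s^\top\big),\tag{16}$$
where $\xi_{l,s}=\Pi_sG_lq_s+\frac12(q_s^\top G_lq_s)q_s$. Given $\mathcal F_{t-1}$, the vectors $\xi_{1,t},\dots,\xi_{k,t}$ are independent centered Gaussians with covariance at most $I/m$. Therefore
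$$W_t:=\mathbb E[g^\top G_1\cdots G_kx\mid\mathcal F_t]=g^\top\bar G_1(t)\cdots\bar G_k(t)\,x,\qquad W_0=0.$$

Define $u_l(t)=\bar G_{l-1}(t)\cdots\bar G_1(t)g$ and $y_l(t)=\bar G_{l+1}(t)\cdots\bar G_k(t)x$. Neither depends on $\xi_{l,t}$. As a function of $\xi_{l,t}$, the variable $W_t$ is affine, with coefficient vector
$$(q_t^\top u_l(t))\,y_l(t)+(q_t^\top y_l(t))\,u_l(t).$$
Apply the Efron–Stein inequality conditionally on $\mathcal F_{t-1}$, and sum over $t$. This gives $\mathbb EW_n^2\le(2/m)\,\mathbb E\mathcal V$, where
$$\mathcal V=\sum_{l=1}^k\sum_{t=1}^n\Big[(q_t^\top u_l(t))^2\|y_l(t)\|^2+(q_t^\top y_l(t))^2\|u_l(t)\|^2\Big].\tag{17}$$

**Step 3: Bounds on the increments.** Let $\Xi_l=[\xi_{l,1},\dots,\xi_{l,n}]$. We claim that, for $l\ne l'$ and $h\in\{g,x\}$, it is likely that
$$\|\Xi_l\|\le C,\qquad\|\Xi_l^\top h\|\le C\gamma^2,\qquad\|\Xi_l^\top\Xi_{l'}\|\le C\gamma^2,\qquad\|Q^\top\Xi_l\|\le C\gamma.\tag{18}$$

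For fixed unit vectors $v\in\mathbb R^m$ and $a\in\mathbb R^n$, the sum $v^\top\Xi_la$ is a Gaussian martingale of total variance at most $1/m$. Taking nets in both $v$ and $a$ proves the first bound. The vector $h$ is $\mathcal F_0$-measurable, so a net in $a$ alone gives $\|\Xi_l^\top h\|\le C\|h\|\sqrt{n/m}$. This proves the second bound.

For the third bound, fix unit vectors $a,b\in\mathbb R^n$, and reveal $\xi_{l,t}$ before $\xi_{l',t}$ at each time. The inner product of the partial sums of $\Xi_la$ and $\Xi_{l'}b$ is a Gaussian martingale. Its total variance is at most $(\|\Xi_l\|^2+\|\Xi_{l'}\|^2)/m$. Nets in $a$ and $b$, together with the first bound, give $\|\Xi_l^\top\Xi_{l'}\|\le C\sqrt{n/m}$.

For the fourth bound, observe that $Q^\top\Xi_l$ equals $L(Q^\top G_lQ)$ plus a diagonal matrix with entries $\frac12q_t^\top G_lq_t$. It is likely that all these entries have absolute value at most $C\sqrt{n/m}$. Next, write
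$$G_l=\frac{Y-M}{k\delta}+G_l^\circ,\qquad G_l^\circ=G_l-\frac1k\sum_jG_j.$$
By Eqs. (11) and (15), the first term contributes at most $C\gamma$ to $\|L(Q^\top G_lQ)\|$. The matrix $G_l^\circ$ is independent of $Y$, and hence of $Q$. Given $Q$, the entries of $L(Q^\top G_l^\circ Q)$ are therefore independent centered Gaussians of variance at most $1/m$. It is likely that this matrix has norm at most $C\sqrt{n/m}$. This proves Eq. (18).

**Step 4: Bounding the variance.** Work on the event where Eqs. (15) and (18) hold. Set
$$V_l=\big[\gamma^{1/2}Q,\ \gamma^{-1/2}\Xi_l\big]\in\mathbb R^{m\times2n}.$$
Let $\Omega$ swap the two halves of $\mathbb R^{2n}$. Let $E_t$ project onto coordinates $t$ and $n+t$, and put $P_t=\sum_{s\le t}E_s$. Equation (16) becomes $\bar G_l(t)=V_lP_t\Omega V_l^\top$. For $l\ne l'$ and $h\in\{g,x\}$, our bounds give
$$\|V_l\|\le C\gamma^{-1/2},\quad\|Q^\top V_l\|\le C\gamma^{1/2},\quad\|V_l^\top V_{l'}\|\le C\gamma,\quad\|V_l^\top h\|\le C\gamma^{3/2}.\tag{19}$$

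For distinct indices $l_1,\dots,l_r$, let $v(t)=\bar G_{l_1}(t)\cdots\bar G_{l_r}(t)h$. We claim that
$$\max_t\|v(t)\|\le C\gamma^r,\qquad\Big(\sum_t(q_t^\top v(t))^2\Big)^{1/2}\le C\Lambda^r\gamma^{r+1}.\tag{20}$$
For $r=0$, this follows from Eqs. (11) and (15). For $r\ge1$,
$$v(t)=V_{l_1}P_t\,(\Omega V_{l_1}^\top V_{l_2})\,P_t\cdots P_t\,(\Omega V_{l_r}^\top h).$$
Multiplying the norms in Eq. (19) proves the first inequality. For the second, apply Lemma 1 to the $r+1$ factors
$$Q^\top V_{l_1},\quad\Omega V_{l_1}^\top V_{l_2},\quad\dots,\quad\Omega V_{l_r}^\top h,$$
padding the first with $n$ zero rows. Coordinate $t$ of the resulting vector $\Phi$ is $q_t^\top v(t)$. Its norm is at most $C\Lambda^r\gamma^{1/2}\gamma^{r-1}\gamma^{3/2}$, as claimed.

In each term of Eq. (17), the vectors $u_l$ and $y_l$ contain $k-1$ matrix factors in total. Equation (20) therefore gives $\mathcal V\le C\Lambda^{2k-2}\gamma^{2k}$ on our event.

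To handle the complement, use $\|\bar G_l(t)\|\le2\|G_l\|$ and the bounded moments of $\|G_l\|$ and $\|x\|$. These give $(\mathbb E\mathcal V^2)^{1/2}\le Cn$. By Cauchy–Schwarz, the complement contributes at most $Cnm^{-5}\le Cm^{-4}$ to $\mathbb E\mathcal V$. Hence, uniformly in $\varphi$,
$$m\,\mathbb E|W_n|\le C\sqrt m\,\Lambda^{k-1}\gamma^k+C/m.$$

Finally, apply Eq. (10) to the acceptance set of the test. Its indicator is $\mathcal F_n$-measurable, so the expectation in Eq. (10) is at most $\mathbb E|W_n|$ in absolute value. Since $\Lambda\le C\log m$, this proves Eq. (12). □

## E Proof of the Lower Bound in Theorem 2

*Proof of Proposition 6.* Write $Y^{(i)}=X_iJ_{-\pi/4}X_i^\top+\sigma G^{(i)}$, with independent GOE matrices $G^{(i)}$. Since $m\ge K$, with probability $1-o(1)$ we have $\|[X_1,\dots,X_K]\|\le C$ and $\max_i\|G^{(i)}\|\le3$. On this event, every $Q$ with orthonormal columns satisfies
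$$\sum_i\|Q^\top X_iJ_{-\pi/4}X_i^\top Q\|^2\le C\sum_i\|Q^\top X_i\|_F^2\le Cn.$$

For the noise terms,
$$\sum_i\|Q^\top G^{(i)}Q\|^2=\max_{\|a_1\|,\dots,\|a_K\|\le1}\ \sum_i\big((Qa_i)^\top G^{(i)}Qa_i\big)^2.$$
Fix $Q,a_1,\dots,a_K$, each of norm at most $1$. The quantities being squared are independent centered Gaussians of variance at most $2/m$. By the chi-squared tail bound, their sum of squares exceeds $(2/m)(2K+3s)$ with probability at most $e^{-s}$.

Take $1/K$-nets of the operator-norm unit ball for $Q$ and of the Euclidean unit balls for the $a_i$. Their product has at most $(3K)^{mn+nK}\le(3K)^{2mn}$ elements. Set $s=3mn\log(3K)$ and take a union bound. Moving to the nearest net point changes each quadratic form by at most $12/K$. Thus, with probability $1-o(1)$,
$$\sup_Q\sum_i\|Q^\top Y^{(i)}Q\|^2\le Cn\log K.$$
Triangular truncation gives $\sum_i\|L(Q^\top Y^{(i)}Q)\|^2\le Cn\log^3K$. Also $\sum_i\|Q^\top g_i\|^2\le n$. Counting the terms that exceed $\gamma^2$ proves the proposition. □

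*Proof of Theorem 2, part 2.* We first fix the instance and then compare two acceptance probabilities.

**The instance.** Write $\rho_k(\kappa')$ for the value in Eq. (3) at condition number $\kappa'$. By continuity, there are $\kappa'\in(1,\kappa)$ and $\rho$ with $\rho_k(\kappa')<\rho<\alpha$. Choose $c_0,c_1>0$ such that
$$1<c_0-c_1<c_0+c_1<\kappa,\qquad\frac{c_0+c_1}{c_0-c_1}=\kappa'.$$
Set
$$n=\Big\lfloor\frac{K^{1-1/(k-1)}}{\log^9K}\Big\rfloor,\qquad m=\Big\lceil\frac{K^2}n\Big\rceil,\qquad\gamma^2=\frac{n\log^4K}K.$$
For large $K$, these satisfy the hypotheses of Propositions 5 and 6. In Eq. (7), take
$$f_j(u)=g_j^\top u-\tfrac12u^\top\big(c_0I-c_1Y^{(j)}\big)u.$$
Under the law $\mathbb P_0$, the matrices $Y^{(j)}$ are independent and all have $\varphi=-\pi/4$. Under $\mathbb P_i$, task $i$ has $\varphi=\pi/4$ instead.

With probability $1-Ke^{-\Omega(m)}$, all the GOE matrices have norm at most $3$, and each $X_j$ is within $\delta$ of a matrix $\tilde X_j$ with orthonormal columns and first column $g_j$. Then
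$$\|Y^{(j)}-\tilde X_jJ_{\pm\pi/4}\tilde X_j^\top\|\le C_k\delta,$$
with the sign corresponding to task $j$. Fix $\delta$ small enough. On this event all Hessians have spectrum in $[1,\kappa]$. By Eq. (8) applied at $\kappa'$, task $i$ is also a $\rho$-outlier under $\mathbb P_i$.

**The comparison.** Suppose an algorithm returns an $\alpha$-balanced step within $n$ passes with probability at least $2/3$. On inputs outside the admissible class, cut it off after $n$ passes. A pass at $(s,u)$ is determined by the products $Y^{(j)}u$. By orthogonalization and padding, we may assume that the algorithm makes exactly $n$ orthonormal queries to these matrices. Let $\mathcal L$ be its list from Proposition 3.

For each $i$, define a test of $Y^{(i)}$ as follows. The test draws the other tasks from their law under $\mathbb P_0$ and simulates the algorithm. It stops and rejects just before any query that would violate $\gamma$-diffuseness for task $i$. If it never stops in this way, it accepts exactly when $i\notin\mathcal L$.

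Under $\mathbb P_0$, couple all $K$ tests to one run of the algorithm. By Proposition 6, with probability $1-o(1)$ only $O(K/\log K)$ of them stop early. Since $|\mathcal L|\le C_0$,
$$\frac1K\sum_i\mathbb P_0(\text{test }i\text{ accepts})=1-o(1).$$
Under $\mathbb P_i$, Proposition 3 and the correctness of the algorithm give
$$\mathbb P_i(\text{test }i\text{ accepts})\le\tfrac13+o(1).$$

Each test is $\gamma$-diffuse by construction. Moreover, for $k\ge3$,
$$m\gamma^{2k}(\log m)^{2k-2}\le C\,\frac{n^{k-1}}{K^{k-2}}(\log K)^{6k-2}\le C(\log K)^{7-3k}\longrightarrow0.$$
By Proposition 5, the two acceptance probabilities differ by $o(1)$, uniformly in $i$. This contradicts the two bounds above. Hence more than $n$ passes are necessary for all sufficiently large $K$. □
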